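# The Second-Order Cost of Sparse Covariate Tails in Single-Index Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how closely an estimator of the coefficients of a single-index regression can approach the semiparametric efficiency bound when the covariates are unbounded and the index density may vanish. Risk is measured by the Mahalanobis criterion that Goh (2009) uses to select bandwidths, for which his expansion gives a second-order term of order $n^{-1/3}$. Suppose that the link and the index density have four bounded derivatives, that the covariates have $p$ bounded moments, that the errors are Gaussian, and that identification and Lipschitz conditions hold uniformly. For $4\le p\le 6$, the minimax excess risk is shown to be of exact order $n^{-5(p-2)/(7(p+1))}$. With the six moments assumed by Goh this is $n^{-20/49}$. The lower bound holds for every $p\ge4$ and for binary as well as Gaussian responses. It persists when the link is infinitely differentiable and the law of the covariates is known. An estimator that discards responses wherever the index density is below $n^{-\zeta}$ cannot attain the rate unless $\zeta\ge5/7$.

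JEL Classification: C14

KEYWORDS: Single-index model, second-order efficiency, minimax lower bound, unbounded covariates, trimming

## 1 Introduction

This paper studies how much can be gained by tuning a semiparametric estimator of a single-index regression. Estimators such as those of Ichimura (1993) and Klein and Spady (1993) have the same limiting distribution over a range of bandwidths, so rules for choosing a bandwidth are based on a second-order term in the risk. In the expansion of Goh (2009) this term has order $n^{-1/3}$ at the best bandwidth. He estimates that bandwidth by the $m$-out-of-$n$ bootstrap and suggests bias correction as a source of further gains. Following Xia et al. (2009), he does not require bounded covariates. He assumes six moments for the covariates and four derivatives for the link and the index density, and he trims observations at which that density is small.

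The question addressed here is how small a second-order term *any* estimator can guarantee under these orders of smoothness and integrability. For Gaussian errors, and under the uniform regularity conditions of Section 3, the answer is $n^{-20/49}$. The order $n^{-1/3}$ can thus be improved. No choice of bandwidth, kernel or bias correction, and no other estimator, improves on $n^{-20/49}$ uniformly over the class.

The rate is set by the design. An isolated cluster of width $\delta$ in a density with four bounded derivatives can carry probability of order $\delta^5$. The slope of the link on the cluster cannot be learned when $n\delta^5\delta^2\le1$, which permits a probability of $n^{-5/7}$. A bound on the $p$th moment leaves room for $K$ such clusters with covariates of size $K$, where $K^{p+1}n^{-5/7}=1$. Together they contribute
$$K^3n^{-5/7}=n^{-5(p-2)/(7(p+1))}$$
to the efficient information. The lower bound shows that a fixed share of this contribution is unusable. The upper bound, which is the longer argument, shows that for $4\le p\le6$ no design in the class is worse.

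Higher-order expansions for particular semiparametric estimators are given by Härdle and Tsybakov (1993), Linton (1995), Xia et al. (2009) and Cattaneo et al. (2024). Xu et al. (2026) compute the variance cost of smoothing for a single-index estimator under a Gaussian design. These papers do not bound the second-order risk of all estimators. The closest work that does is that of Golubev and Härdle (2000) on partially linear models and of Dalalyan et al. (2006) on the shift of a signal in white noise. In the latter the second-order term has order $n^{-(2s-2)/(2s+1)}$ for a signal with $s$ derivatives, which is $n^{-2/3}$ when $s=4$. The rate found here is polynomially slower and does not improve with the smoothness of the link. That thin regions of a design can slow estimation at first order is known from Gaïffas (2005), Kohler et al. (2009) and Khan and Tamer (2010).

Several devices below are borrowed. The use of a prior on the nuisance function to bound second-order risk follows Golubev and Härdle (2000) and Dalalyan et al. (2006). The latter also estimate a derivative and a parameter from orthogonal parts of the data. Weights that minimize a worst-case bias plus a variance go back to Sacks and Ylvisaker (1978) and Donoho (1994). One-step estimation on split samples is due to Bickel (1982) and Schick (1986), and a sequential form appears in van der Laan and Lendle (2014).

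Section 2 defines the model and the risk. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix, and none relies on the expansions of Goh (2009).

## 2 Setup

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X=(W,V^\top)^\top$, $W\in\mathbb R$ and $V\in\mathbb R^d$. Let $\Theta$ be the closed unit ball of $\mathbb R^d$. For $\theta\in\Theta$ put $\beta(\theta)=(1,\theta^\top)^\top$ and $U_\theta=X^\top\beta(\theta)$, and let $f_\theta$ be the density of $U_\theta$. The model is
$$E[Y\mid X]=g(U_{\theta_0}),\qquad\theta_0\in\Theta,$$
with $g$ unknown.

In the *Gaussian model*, $\varepsilon=Y-g(U_{\theta_0})$ is standard normal and independent of $X$. Define
$$J(\theta)=E\big[g'(U_\theta)^2\operatorname{Var}(V\mid U_\theta)\big],\qquad J_0=J(\theta_0).\tag{1}$$
In the *binary model*, $Y\in\{-1,1\}$, $|g|\le1/2$, and $g'^2$ is replaced in (1) by $g'^2/(1-g^2)$. In each case $J_0^{-1}$ is the usual efficiency bound (Newey and Stoker, 1993; Klein and Spady, 1993).

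Write $\|x\|_0^2=x^\top J_0x$. The *excess risk* of an estimator $T$ under a law $P$ is
$$\mathcal E_n(T,P)=nE_P\|T-\theta_0\|_0^2-d.$$
For an efficient estimator, this is the criterion of Goh (2009) less its first-order value.

The estimators in that paper minimize a function of the form
$$\sum_{i=1}^n\ell\big(Y_i,\hat g^{(i)}_\theta(X_i^\top\beta(\theta))\big)\,\tau_n\big(\hat f^{(i)}_\theta(X_i^\top\beta(\theta))\big).\tag{2}$$
Here $\ell$ is a known loss, and $\hat g^{(i)}_\theta$ and $\hat f^{(i)}_\theta$ are leave-one-out Nadaraya–Watson and kernel density estimates. The trimming function $\tau_n$ vanishes on $[0,n^{-\zeta}]$, where $0<\zeta<2/15$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, on the constants $p$ and $M$ introduced next, and on any other quantities fixed in the statement concerned.

## 3 Main Results

Fix $p\ge4$ and $M\ge1$. In either model, let $\mathcal P_p$ be the set of laws that satisfy the following three conditions.

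**Assumption 1 (Design).**

1. $E\|X\|^p\le M$.
2. For every $\theta\in\Theta$, $f_\theta$ and its first four derivatives are bounded by $M$ on $\mathbb R$.
3. $\sup_u|f_\theta(u)-f_{\theta'}(u)|\le M\|\theta-\theta'\|$ for $\theta,\theta'\in\Theta$.

**Assumption 2 (Link function).** The link belongs to the set $\mathcal G$ of functions $\gamma$ with $\sup_u|\gamma^{(j)}(u)|\le M$ for $j=0,\dots,4$.

**Assumption 3 (Identification and information).** For every $\theta\in\Theta$:

1. $E\operatorname{Var}(g(U_{\theta_0})\mid U_\theta)\ge\|\theta-\theta_0\|^2/M$.
2. $J_0\succeq I/M$ and $\|J(\theta)-J_0\|\le M\|\theta-\theta_0\|$.

With $p=6$, Assumptions 1 and 2 have the orders of integrability and smoothness found in Assumptions 2 and 3 of Goh (2009). Neither set of conditions contains the other. The constants here are uniform, as a minimax statement requires, and the conditions on $f_\theta$ cover all of $\Theta$. Smoothness is asked of the true link only, but on the whole line. Assumption 3 takes the place of his conditions on a particular criterion function. No lower bound on $f_\theta$ is imposed.

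Set
$$q=\frac{p-2}{p+1},\qquad r=\frac{5q}{7}.$$

**Theorem 1 (Lower Bound).** *Let $p\ge4$. There is $M_0=M_0(d,p)$ such that for $M\ge M_0$ the following hold in both the Gaussian and the binary model.*

1. *For every large $n$ there is a law $\nu_n$ for $X$ such that*
$$\inf_T\ \sup_{P\in\mathcal P_p:\,X\sim\nu_n}\mathcal E_n(T,P)\ge cn^{-r}.$$
2. *There is a single law $\nu$ for $X$ such that, for every large $n$,*
$$\inf_T\ \sup_{P\in\mathcal P_p:\,X\sim\nu}\mathcal E_n(T,P)\ge cn^{-r}(\log n)^{-6/(p+1)}.$$

*The infima are over all estimators. The suprema may be restricted to infinitely differentiable links whose derivatives of each order are bounded independently of $n$.*

*Proof.* Appendix A.2.

The bound is attained by an estimator built from the following update of a starting value $\vartheta\in\Theta$. Put $U_i=X_i^\top\beta(\vartheta)$ and $\mathbf Y=(Y_1,\dots,Y_n)^\top$. Divide the line into *cells* $[kb,(k+1)b)$, where $b=n^{-1/4}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(\gamma(U_i))_{i\le n}$ for which $\gamma$ is a cubic polynomial on each cell.

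For $u\in\mathbb R$, let $a(u)$ minimize the strictly convex function
$$\|a\|^2+\sup_{\gamma\in\mathcal G,\ \|t\|\le n^{-1/3}}\frac{\big|\sum_ja_j\gamma(U_j+t^\top V_j)-\gamma'(u)\big|}{1+\sqrt n\|t\|}\tag{3}$$
over the range of $\Pi$. The slope $g'(u)$ is estimated by $a(u)^\top\mathbf Y$. The bias enters (3) unsquared because a bias in the slope has a first-order effect on the variance of the update.

Let $\hat Z$ be the $n\times d$ matrix with rows $(a(U_i)^\top\mathbf Y)V_i^\top$. Put $\hat w=n^{-1/2}(I-\Pi)\hat Z$ and $\hat H=\hat w^\top\hat w$, and define
$$T_n(\vartheta)=\begin{cases}\vartheta+n^{-1/2}\hat H^{-1}\hat w^\top\mathbf Y&\text{if }\hat H\succeq I/(8M),\\ \vartheta&\text{otherwise.}\end{cases}\tag{4}$$

Now split the sample into consecutive blocks of sizes $n_k=2^{k-1}$, adding any remainder to the last full block. On block $k$ compute the update (4) with $n_k$ in place of $n$. Start it from the pilot estimator of Lemma 6, computed on the earlier blocks, and call the result $\hat\theta_{(k)}$. The estimator is
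$$\hat\theta_n=\frac1n\sum_kn_k\hat\theta_{(k)}.$$
It depends on $M$, but not on $p$ or on the law of $X$.

**Theorem 2 (Upper Bound).** *In the Gaussian model with $4\le p\le6$,*
$$\sup_{P\in\mathcal P_p}\mathcal E_n(\hat\theta_n,P)\le Cn^{-r}.$$

*Proof.* Appendix A.3.

**Corollary 1 (Minimax Rate).** *In the Gaussian model with $4\le p\le6$ and $M\ge M_0$,*
$$\inf_T\sup_{P\in\mathcal P_p}\mathcal E_n(T,P)\asymp n^{-5(p-2)/(7(p+1))}\qquad(n\to\infty).$$
*For $p=6$ the order is $n^{-20/49}$. The order is unchanged if the law of $X$ is revealed. It is also unchanged if Assumption 2 is strengthened to any fixed number of derivatives, with $M_0$ depending on that number.*

The estimator $\hat\theta_n$ involves no trimming by the index density. The next result measures what such trimming costs. Given the law of $X$, call observation $i$ *trimmed* if $f_\theta(X_i^\top\beta(\theta))\le n^{-\zeta}$ for every $\theta\in\Theta$.

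**Theorem 3 (Cost of Trimming).** *Let $p\ge4$, $M\ge M_0$ and $0<\zeta\le1$, in either model. For every large $n$ there is a law $\nu_n$ for $X$ such that every estimator $T$ that ignores the responses of trimmed observations satisfies*
$$\sup_{P\in\mathcal P_p:\,X\sim\nu_n}\mathcal E_n(T,P)\ge cn^{-\zeta q}.$$
*In particular, such an estimator cannot have maximal excess risk $O(n^{-r})$ when $\zeta<5/7$.*

**Corollary 2 (Trimmed M-Estimators).** *Let $T$ minimize (2) over $\Theta$, with $0<\zeta<2/15$, a bounded kernel of compact support and a nonrandom bandwidth $h\asymp n^{-1/3}$. Let ties be broken by a rule that depends only on the function (2). For $p\ge4$, $M\ge M_0$ and large $n$, the maximal excess risk of $T$ over $\mathcal P_p$ is at least $cn^{-\zeta q}$. For $p=6$ this is of larger order than $n^{-8/105}$.*

*Proof of Theorem 3 and Corollary 2.* Appendix A.4.

## 4 Conclusion

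This paper has determined the order of the smallest second-order risk that can be guaranteed in Gaussian single-index regression under Assumptions 1–3, for covariates with between four and six moments. The order is set by narrow clusters in the tails of the design. These contribute to the efficiency bound but reveal too little about the slope of the link for their contribution to be fully used.

The results concern maximal risk over a class and do not preclude faster rates at particular distributions. The upper bound has not been proved for $p>6$ or for binary responses. The estimator that attains it is a theoretical construction with large constants. Whether a simple, locally adaptive version of (2) attains the same rate remains open.

## References

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Cattaneo, M. D., Farrell, M. H., Jansson, M. and Masini, R. P. (2024). Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.

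Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Annals of Statistics* 34, 169–201.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* 14, 1–27.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goh, C. (2009). Bootstrap-based bandwidth selection for semiparametric generalized regression estimators. Working Paper 375, Department of Economics, University of Toronto.

Golubev, G. and Härdle, W. (2000). Second order minimax estimation in partial linear models. *Mathematical Methods of Statistics* 9, 160–175.

Härdle, W. and Tsybakov, A. B. (1993). How sensitive are average derivatives? *Journal of Econometrics* 58, 31–48.

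Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics* 58, 71–120.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* 61, 387–421.

Kohler, M., Krzyżak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference* 139, 1286–1296.

Linton, O. (1995). Second order approximation in the partially linear regression model. *Econometrica* 63, 1079–1112.

Newey, W. K. and Stoker, T. M. (1993). Efficiency of weighted average derivative estimators and index models. *Econometrica* 61, 1199–1223.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics* 6, 1122–1137.

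Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* 14, 1139–1151.

van der Laan, M. J. and Lendle, S. D. (2014). Online targeted learning. Working paper, Division of Biostatistics, University of California, Berkeley.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xia, Y., Härdle, W. and Linton, O. (2009). Optimal smoothing for a computationally and statistically efficient single index estimator. STICERD Econometrics Paper 537, London School of Economics.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

## A Appendix

### A.1 Lemmas

The first two lemmas serve the lower bounds. The first shows that a weak signal of unknown sign carries little information.

**Lemma 1.** *Let $\mu(t)\in\mathbb R^N$ be smooth in a scalar $t$, with $|\mu_i|\le1/2$, and let $s$ be an unobserved uniform random sign. Given $s$, let $Y_1,\dots,Y_N$ be independent with means $s\mu_i(t)$, and either all Gaussian with unit variance or all $\pm1$-valued. The Fisher information for $t$ is at most $2\|\dot\mu\|^2\|\mu\|^2e^{2\|\mu\|^2}$.*

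*Proof.* Let $L_t$ be the likelihood ratio with respect to the law with $\mu=0$, and let $E_0$ denote expectation under that law. Put $x=\|\mu\|^2$. The information is $E_0[\dot L_t^2/L_t]$.

The ratio $L_t$ is at least the geometric mean of the two ratios corresponding to $s=\pm1$. This mean is $e^{-x/2}$ in the Gaussian case and $\prod_i(1-\mu_i^2)^{1/2}$ in the binary case. Hence $L_t\ge e^{-x}$.

In the Gaussian case $E_0[L_tL_{t'}]=\cosh(\mu(t)^\top\mu(t'))$. Differentiating in $t$ and $t'$ gives
$$E_0\dot L_t^2\le\|\dot\mu\|^2(\sinh x+x\cosh x).$$
In the binary case $L_t=\sum_{|A|\text{ even}}\prod_{i\in A}\mu_iY_i$, the sum being over subsets $A$ of $\{1,\dots,N\}$. Orthonormality and the Cauchy–Schwarz inequality give
$$E_0\dot L_t^2\le\|\dot\mu\|^2\sum_{j\text{ odd}}(j+1)x^j/j!,$$
which is the same bound. Finally, $\sinh x+x\cosh x\le2xe^x$. ∎

The least favourable designs are constructed as follows. Let $\varphi$ be an infinitely differentiable density that vanishes outside $[-1,1]$ and equals a positive constant on $[-3/4,3/4]$. Let numbers $\pi_k\ge0$ and $\delta_k>0$, $k\ge10$, satisfy
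$$\pi_k\le k^{-p-1},\qquad\pi_k^{1/5}\le\delta_k\le\tfrac18,\qquad\sum_k\big(k^p\pi_k+k^3\pi_k^{4/5}\big)\le2.\tag{5}$$
Let $\xi$, $R$ and $\kappa$ be independent. Here $\xi$ has density $\varphi$, and $R$ is uniform on the ball of radius $1/2$ about the origin of $\mathbb R^d$. The label $\kappa$ equals $k\ge10$ with probability $\pi_k$ and equals $0$ otherwise. Set
$$(W,V)=\begin{cases}(4\xi,\ R)&\text{if }\kappa=0,\\ (k+\delta_k\xi,\ kR)&\text{if }\kappa=k\ge10.\end{cases}\tag{6}$$
The label is a function of $X$. For every $\theta\in\Theta$, we have $|U_\theta|\le9/2$ when $\kappa=0$ and $U_\theta\ge k/2-1/8>9/2$ when $\kappa=k$.

Fix an infinitely differentiable $g_0$ that vanishes outside $[-2,2]$, equals $u/4$ on $[-1,1]$ and is bounded by $1/2$. For an integer $K\ge10$, a number $\alpha\in(0,1]$ and signs $s_k$, put
$$g_s(u)=g_0(u)+\alpha\sum_{K<k\le2K}s_k\,g_0(4(u-k)).\tag{7}$$
The $k$th added term vanishes for $|u-k|\ge1/2$ and equals $\alpha s_k(u-k)$ for $|u-k|\le1/4$. Each derivative of $g_s$ is bounded independently of $K$, $\alpha$ and $s$.

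**Lemma 2.** *There is $M_0(d,p)$ such that, in either model, every law given by (5)–(7) with $\|\theta_0\|\le1/2$ belongs to $\mathcal P_p$ for $M\ge M_0$.*

*Proof.* Constants in this proof do not depend on $M$. Part 1 of Assumption 1 and Assumption 2 are immediate.

The conditional density of $U_\theta$ given $R$ is
$$\frac{P(\kappa=0)}4\,\varphi\Big(\frac{u-\theta^\top R}4\Big)+\sum_k\frac{\pi_k}{\delta_k}\,\varphi\Big(\frac{u-k(1+\theta^\top R)}{\delta_k}\Big).$$
The centres in the sum are at least $1/2$ apart, so its terms have disjoint supports. Their $u$-derivatives up to order four are bounded by $C\pi_k\delta_k^{-5}\le C$. Their $\theta$-gradients are bounded by $Ck\pi_k\delta_k^{-2}\le Ck\pi_k^{3/5}\le C$. Averaging over $R$ gives the rest of Assumption 1.

Since $\varphi$ is flat on $[-3/4,3/4]$, the following holds for $|u|\le5/2$. The density $f_\theta(u)$ is a positive constant free of $\theta$, and the law of $V$ given $U_\theta=u$ is that of $R$. Thus $J_0\succeq cI$. On $\{|U_\theta|\le1/4\}$ we have $g_s(U_{\theta_0})=(U_\theta+(\theta_0-\theta)^\top R)/4$, which gives part 1 of Assumption 3.

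It remains to show that $J$ is Lipschitz. Let $\psi$ be the bounded weight $g_s'^2$ or $g_s'^2/(1-g_s^2)$, according to the model. Because $\|V\|\le1+|U_\theta|$, every unit vector $e$ satisfies
$$e^\top J(\theta)e=\min_{\gamma:\,|\gamma(u)|\le1+|u|}E\big[\psi(U_\theta)\{e^\top V-\gamma(U_\theta)\}^2\big].$$
Given $\kappa=k$ and $R$, the integrand is at most $Ck^2$. Replacing $\theta$ by $\theta'$ changes the conditional law of $U_\theta$ by at most $Ck\|\theta-\theta'\|/\delta_k$ in total variation. The same holds for $\kappa=0$, with $1$ in place of $k$ and $\delta_k$. Each expectation is therefore Lipschitz in $\theta$ with constant $C(1+\sum_k\pi_kk^3/\delta_k)\le C$, and so is their minimum. ∎

The remaining lemmas concern the Gaussian model with $P\in\mathcal P_p$ and $4\le p\le6$. Thus $2/5\le q\le4/7$ and $2/7\le r<3/7$.

Fix $\vartheta\in\Theta$ and write $U=U_\vartheta$ and $f=f_\vartheta$. For $S\subset\mathbb R$, let $F(S)=P(U\in S)$ be its *mass*, and let $N(S)$ be the number of $U_i$ in $S$. Let $Q_i$ be the largest sample average of $\|V_j\|^2$ over $\{j:U_j\in S\}$, as $S$ ranges over the intervals containing $U_i$. Let $\Omega$ be the event that $nF(S)/2\le N(S)\le2nF(S)$ for every interval $S$ with $nF(S)\ge n^{1/4}$.

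**Lemma 3.**

1. *If $F(B\cap[k,k+1))\le\phi$ for all integers $k$, then $E[\|V\|^21\{U\in B\}]\le C\phi^q$. Also, for every $\phi>0$,*
$$E\big[\|V\|^21\{f(U)\ge\phi\}/f(U)\big]\le C\phi^{q-1}.$$
2. *Adjacent intervals $S,S'$ of common length $\delta$ satisfy $F(S')\le C(F(S)+\delta^5)$.*
3. *We have $f'^2\le2Mf$. The function $m(u)=f(u)E[V\mid U=u]$ has a version with Lipschitz constant $C$.*
4. *We have $P(\Omega^c)\le Cn^{-2}$, $E[\|V_1\|^2Q_1]\le C$, and $E[\|V_1\|^21\{Q_1>x^2\}]\le Cx^{2-p}$ for $x>0$.*

*Proof.* 1. It suffices to take $\phi\le1$. Splitting at $\|X\|=x\ge1$ bounds the first expectation by $C(x^{2-p}+x^3\phi)$. Take $x=\phi^{-1/(p+1)}$. For the second claim, apply the first to the sets $\{2^j\phi\le f<2^{j+1}\phi\}$, $j\ge0$, and sum.

2. On $S\cup S'$, the density is within $C\delta^4$ of a cubic $\chi$. By equivalence of norms on cubics and scaling, $\int_{S'}|\chi|\le C\int_S|\chi|$. The claim follows because $f\ge0$.

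3. The first claim follows from $0\le f(u+t)\le f(u)+tf'(u)+Mt^2/2$ for all $t$. For the second, let $\chi$ be smooth with compact support. By Assumption 1, $\theta\mapsto E\chi(U_\theta)$ is Lipschitz on $\Theta$ with constant $M\int|\chi|$. It is continuously differentiable, and its gradient at $\vartheta$ is $\int\chi'm$. Hence each coordinate of $m$ has distributional derivative bounded by $M$.

4. Partition the line into $n$ intervals of mass $1/n$, and apply Chernoff's inequality to the at most $n^2$ unions of consecutive ones. Every interval lies between two such unions whose masses differ by at most $2/n$. This gives the bound on $P(\Omega^c)$. Next, order the sample by $U_i$. The Hardy–Littlewood maximal inequality for sequences gives $\sum_iQ_i^{p/2}\le C\sum_i\|V_i\|^p$, so $EQ_1^{p/2}\le C$ by exchangeability. The remaining claims follow from $\|V_1\|^2\le Q_1$ and $p\ge4$. ∎

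The next lemma is the source of the rate in Theorem 2. Let $\rho(u)$ be the minimum of (3). Let $\rho_i$ be the largest value of $\rho(U_j)$ over the $U_j$ in the same cell as $U_i$. Taking $a=0$ shows that $\rho_i\le M$.

**Lemma 4.** $E[\|V_1\|^2\rho_1]\le Cn^{-r}$.

*Proof.* We may take $n$ large and, by Lemma 3, work on $\Omega$. The proof exhibits suitable weights in (3). They are constant on cells and so lie in the range of $\Pi$. By *tiles* we mean the intervals of a regular partition of the line into unions of cells. Put $f_1=f(U_1)$ and $\phi_0=n^{-1/6}$, and let $u$ be any point in the cell of $U_1$.

*Step 1: the region $f_1\ge\phi_0$.* Use tiles of length $h\asymp n^{-1/7}$. Let $S_0$ be the tile containing $U_1$, and let $S_1,S_2,S_3$ be the second, fourth and sixth tiles to its right. By Lemma 3, $\sqrt f$ is Lipschitz, and $h=o(\sqrt{\phi_0})$. Hence $f\asymp f_1$ and $|f'|\le C\sqrt{f_1}$ on all seven tiles, and each contains of order $nhf_1$ observations.

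Consider the $4\times4$ matrix whose $(k,l)$ entry is the sample average of $\{(U_j-u)/h\}^k$ over $S_l$, for $0\le k,l\le3$. Its entries are bounded. By multilinearity, its determinant is an average of Vandermonde determinants with increasing nodes at least one apart, and so is at least one. There are therefore numbers $\alpha_l=O(1/h)$ such that the weights $a_j=\sum_l\alpha_l1\{U_j\in S_l\}/N(S_l)$ satisfy $\sum_ja_j\chi(U_j)=\chi'(u)$ for all cubics $\chi$. In particular $\sum_l\alpha_l=0$. For $\gamma\in\mathcal G$,
$$\|a\|^2\le\frac C{nh^3f_1}\le\frac C{\sqrt nf_1},\qquad\Big|\sum_ja_j\gamma(U_j)-\gamma'(u)\Big|\le Ch^3.$$
Also $\sum_j|a_j|\|V_j\|^2\le CQ_1/h$. For $\|t\|\le n^{-1/3}$, Taylor's theorem then gives
$$\Big|\sum_ja_j\{\gamma(U_j+t^\top V_j)-\gamma(U_j)\}\Big|\le C\|t\|\Big(\Big\|\sum_ja_jV_j\Big\|+1+Q_1\Big).$$

Write the sample average of $V_j$ over $S_l$ as $\mu_l+e_l$, where $\mu_l=\int_{S_l}m/F(S_l)$. By part 3 of Lemma 3,
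$$F(S_l)\|\mu_l-\mu_0\|=\Big\|\int_{S_l}m-\int_{S_0}m-\mu_0\{F(S_l)-F(S_0)\}\Big\|\le Ch^2\big(1+\|\mu_0\|\sqrt{f_1}\big).$$
Thus $\|\mu_l-\mu_0\|\le Ch(1/f_1+\|\mu_0\|^2)$. Using $\sum_l\alpha_l=0$, we obtain
$$\rho_1\le Cn^{-3/7}+Cn^{-1/2}\Big(\frac1{f_1}+Q_1+\|\mu_0\|^2+\frac1h\sum_l\|e_l\|\Big).\tag{8}$$

Jensen's inequality gives $E\|\mu_0\|^4\le E\|V\|^4$. Exchangeability and $N(S_0)\le CN(S_l)$ give
$$E\big[\|e_l\|^21_\Omega1\{f_1\ge\phi_0\}\big]\le\frac Cn\sum_{S:\,F(S)\ge ch\phi_0}E\big[\|V\|^2\mid U\in S\big]\le\frac C{nh\phi_0}\le Ch^2,$$
where the sum is over tiles. Multiply (8) by $\|V_1\|^2$ and use Lemma 3 and the Cauchy–Schwarz inequality. This region contributes at most
$$C\big(n^{-3/7}+n^{-1/2}\phi_0^{q-1}\big)=C\big(n^{-3/7}+n^{-1/3-q/6}\big)\le Cn^{-r},$$
since $q\le4/7<14/23$.

*Step 2: weights for sparse regions.* Put $y_1=n^{-r}\phi_0^{-q}=n^{-23q/42}$, and note that $y_1\ge n^{-1/3}$. Fix $y\in[y_1,1]$. Use tiles of length $\delta$, where $\delta$ is $\min\{y^{1/2},(ny)^{-1/7}\}$ rounded down to a multiple of $b$. The minimum is at least $n^{-1/6}$, so rounding changes it by a factor of at most two. Put
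$$\lambda=\frac1{ny\delta^2}.$$
Then $\lambda\ge\delta^5$ and $n\lambda\ge n^{2/7}$. For a tile $S$ write $\tilde F(S)=F(S)+\lambda$. By part 2 of Lemma 3, the values of $\tilde F$ on adjacent tiles are within a constant factor of each other.

Start at a tile $S_0$ and move to the right. Take the shortest run of subsequent tiles with mass at least $\lambda$, skip one tile, and take a second such run. A run may fail to be completed. Do the same to the left.

If the first tile of a run has mass at least $\lambda$, the run is that tile. Otherwise its tiles other than the last have total mass at most $\lambda$. The last tile, if there is one, is then adjacent to one of these and has $\tilde F\asymp\lambda$. In either case the mass of the run is at most a constant times $\tilde F$ at its first tile. The mass of a completed run is comparable to $\tilde F$ at both its first and its last tile. It follows that
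$$\text{the tiles visited have total mass}\le C\tilde F(S_0),\qquad\text{each completed run has mass}\ge c\tilde F(S_0).\tag{9}$$

Call $S_0$ *good* if all four runs are completed within $L=4\lceil y^{1/2}/\delta\rceil$ tiles of it, and *bad* otherwise. If $F(S_0)/\lambda$ exceeds a sufficiently large constant, the three tiles on each side have mass at least $\lambda$ and $S_0$ is good. By (9), a tile that fails on the right therefore has, together with the next $L$ tiles, mass at most $C\lambda$. Apply this to the leftmost such tile in any group of $L$ consecutive tiles, and argue symmetrically for failures on the left. The bad tiles in the group have total mass at most $C\lambda$. The bad tiles meeting any unit interval thus have mass at most
$$C\lambda y^{-1/2}\le C\big(n^{-1}y^{-5/2}+n^{-5/7}y^{-17/14}\big).\tag{10}$$

Suppose that $U_1$ lies in a good tile. Take the difference between the sample averages of $\gamma(U_j)$ over the two right-hand runs, and divide it by the corresponding difference for $U_j$. The divisor is at least $\delta$. Since $\gamma(U_k)-\gamma(U_j)=\int_{U_j}^{U_k}\gamma'$, the quotient equals $\int\gamma'\,d\sigma_+$ for a probability measure $\sigma_+$ on $[u,u+Cy^{1/2}]$ that does not depend on $\gamma$. The left-hand runs give a measure $\sigma_-$ on $[u-Cy^{1/2},u]$ in the same way.

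Choose the convex combination of $\sigma_-$ and $\sigma_+$ that has mean $u$, and let $a$ be the weights of the same combination of the two quotients. Expanding $\gamma'$ about $u$ gives $|\sum_ja_j\gamma(U_j)-\gamma'(u)|\le Cy$. On $\Omega$, using (9),
$$\|a\|^2\le\frac C{n\lambda\delta^2}=Cy,\qquad\sum_j|a_j|\|V_j\|\le\frac{CQ_1^{1/2}}\delta.$$
Since $\gamma$ is Lipschitz, $\rho_1\le C(y+n^{-1/2}Q_1^{1/2}/\delta)$. Define
$$x(y)=\min\{n^{1/2}y^{3/2},\,n^{5/14}y^{6/7}\}\asymp\sqrt n\,y\delta.$$
There is then a constant $C_1\ge M$ such that $\rho_1\le C_1y$ on $\Omega$, unless $U_1$ lies in a bad tile or $Q_1>x(y)^2$.

*Step 3: the region $f_1<\phi_0$.* Integrate the conclusion of Step 2 over $y$, using (10) and parts 1 and 4 of Lemma 3. This gives
$$E\big[\|V_1\|^2\rho_11_\Omega1\{f_1<\phi_0\}\big]\le Cy_1\phi_0^q+C\int_{y_1}^1\Big(n^{-r}y^{-17q/14}+n^{-q}y^{-5q/2}+x(y)^{2-p}\Big)dy.$$
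The term outside the integral is $Cn^{-r}$. The first integrand contributes at most $Cn^{-r}$ because $17q/14<1$. Since $5q/2\le10/7$, the second contributes at most
$$Cn^{-q}y_1^{-3/7}=Cn^{-75q/98}\le Cn^{-r}.$$
For the third, $q\le4/7$ implies
$$\min\Big\{\frac12-\frac{23q}{28},\ \frac5{14}-\frac{23q}{49}\Big\}\ge\frac{1-q}{18}=\frac1{6(p+1)}.$$
Thus $x(y)\ge\phi_0^{-1/(p+1)}(y/y_1)^{6/7}$ for $y\ge y_1$. As $6(p-2)/7>1$, the third integrand contributes at most $C\phi_0^qy_1=Cn^{-r}$. ∎

**Lemma 5.** *Put $\Delta=\theta_0-\vartheta$ and $\omega=\sqrt n\|\Delta\|$. If $\|\Delta\|\le n^{-1/3}$, then*
$$\sqrt n\,\|ET_n(\vartheta)-\theta_0\|\le C(1+\omega^4)n^{-r},\qquad nE\|T_n(\vartheta)-\theta_0\|_0^2\le d+C(1+\omega^4)n^{-r}.$$
*With $\omega^9$ in place of $\omega^4$, both bounds hold for every $\vartheta\in\Theta$.*

*Proof.* Let $\mathcal H=\{\hat H\succeq I/(8M)\}$. On $\mathcal H$ we have $\|\hat H^{-1}\hat w^\top\|\le\sqrt{8M}$, so $E\|T_n(\vartheta)-\theta_0\|^2\le C$ for every $\vartheta$. If $\|\Delta\|>n^{-1/3}$, then $\omega^9n^{-r}\ge n$, and the bounds with $\omega^9$ follow. Assume from now on that $\|\Delta\|\le n^{-1/3}$.

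Let $Z$ have rows $g'(U_i)V_i^\top$, and put
$$w=n^{-1/2}(I-\Pi)Z,\qquad H=w^\top w,\qquad z=\hat w-w.$$
Let $E_X$ denote expectation given all the covariates.

*The projected information.* Let $Z^1=E[Z\mid U_1,\dots,U_n]$ and $Z^0=Z-Z^1$. Let $\Pi^+$ be the projection onto the span of the range of $\Pi$ and the columns of $Z^1$. Then
$$nH\succeq Z^\top(I-\Pi^+)Z=Z^{0\top}(I-\Pi^+)Z^0.$$
Hence $H\succeq J_0-\eta I$, where
$$\eta=\|n^{-1}Z^{0\top}Z^0-J_0\|+n^{-1}\operatorname{tr}(Z^{0\top}\Pi^+Z^0).$$
The rows of $Z^0$ are independent, with covariance $J(\vartheta)$ and bounded fourth moments. By Assumption 3, the first term has expectation at most $C(1+\omega)n^{-1/2}$.

The matrix $\Pi^+$ is a function of $U_1,\dots,U_n$, given which the rows of $Z^0$ are independent and centred. The second term therefore has expectation at most $CE[\Pi^+_{11}\|V_1\|^2]$. Now $\Pi$ is block diagonal, with one block of rank at most four for each cell, and $\Pi^+-\Pi$ is a projection of rank at most $d$. For $x\ge1$, the sum of $\Pi^+_{ii}$ over $\{i:\|X_i\|\le x\}$ is thus at most $Cx/b$. Taking $x=(nb)^{1/(p+1)}$ gives
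$$E[\Pi_{11}^+\|V_1\|^2]\le C\{x^{2-p}+x^3/(nb)\}\le Cn^{-3q/4}.$$
It follows that
$$E\eta\le C(1+\omega)n^{-r}.\tag{11}$$

*The estimated slopes.* By (3), given the covariates, $a(U_i)^\top\mathbf Y$ estimates $g'(U_i)$ with bias at most $(1+\omega)\rho_i$ and variance at most $\rho_i$. Put $\bar\rho=n^{-1}\sum_i\rho_i\|V_i\|^2$, so that $E\bar\rho\le Cn^{-r}$ by Lemma 4. Then
$$E_X\|z\|^2\le C(1+\omega^2)\bar\rho,\qquad\|E_X[w^\top z]\|\le C(1+\omega)\bar\rho.\tag{12}$$
The first bound uses $\rho_i\le M$. For the second, write $w^\top z=n^{-1/2}w^\top(\hat Z-Z)$ and apply the Cauchy–Schwarz inequality within each cell. On a cell, $\rho_i$ is constant and the rows of $w$ satisfy $\sum_i\|w_i\|^2\le M^2n^{-1}\sum_i\|V_i\|^2$.

*The update.* On each cell, $g$ is within $Cb^4=C/n$ of a cubic. Expanding $g(U_i+\Delta^\top V_i)$ about $U_i$ gives
$$n^{-1/2}(I-\Pi)E_X\mathbf Y=w\Delta+v,\qquad E\|v\|^2\le C(1+\omega^4)n^{-2}.$$
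Consequently, with $\boldsymbol\varepsilon$ the vector of errors,
$$T_n(\vartheta)-\theta_0=n^{-1/2}1_{\mathcal H}\hat H^{-1}\hat w^\top\boldsymbol\varepsilon+1_{\mathcal H}\hat H^{-1}\hat w^\top v-\Gamma\Delta,\tag{13}$$
where $\Gamma=1_{\mathcal H}\hat H^{-1}\hat w^\top z+1_{\mathcal H^c}I$.

Every $a(u)$ lies in the range of $\Pi$, so $\hat w$ is a function of the covariates and $\Pi\boldsymbol\varepsilon$. The columns of $\hat w$ are orthogonal to that range. Given the covariates and $\Pi\boldsymbol\varepsilon$, the first term in (13) is therefore centred normal with covariance $n^{-1}1_{\mathcal H}\hat H^{-1}$, and the other two terms are fixed.

Let $D=\{\eta\le1/(2M)\}$, an event determined by the covariates. On $D$ we have $H\succeq(1-M\eta)J_0\succeq I/(2M)$, and so $\operatorname{tr}(J_0H^{-1})\le d+C\eta$. Moreover, on $D$,
$$\begin{aligned}1_{\mathcal H}\hat H^{-1}&=H^{-1}-H^{-1}(w^\top z+z^\top w)H^{-1}+O(\|z\|^2),\\ \Gamma&=H^{-1}w^\top z+O(\|z\|^2).\end{aligned}\tag{14}$$
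To verify (14), suppose first that $\|z\|$ is below a small constant. Then $\mathcal H$ occurs. Since $\|wH^{-1/2}\|=1$, the matrix $H^{-1/2}\hat HH^{-1/2}-I$ has norm at most $C\|z\|$, and a Neumann series gives both expansions. If $\|z\|$ exceeds that constant, every term in (14) is $O(1+\|z\|)=O(\|z\|^2)$.

Markov's inequality gives $P(D^c)\le CE\eta$ and $P(\mathcal H^c)\le P(D^c)+CE\|z\|^2$. Also $\|1_{\mathcal H}\hat H^{-1}\|\le8M$ and $\|\Gamma\|\le C\|z\|+1_{\mathcal H^c}$ everywhere. Take $E_X$ in (14) on $D$, use these bounds on $D^c$, and apply (11) and (12). The result is
$$E\operatorname{tr}(J_01_{\mathcal H}\hat H^{-1})\le d+C(1+\omega^2)n^{-r},\qquad\|E\Gamma\|+E\|\Gamma\|^2\le C(1+\omega^2)n^{-r}.$$
Substitution in (13) proves the lemma, since $r<1/2$. ∎

**Lemma 6.** *There is an estimator $\tilde\theta_n$ with values in $\Theta$, not depending on $p$, such that $E(\sqrt n\|\tilde\theta_n-\theta_0\|)^{18}\le C$.*

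*Proof.* It suffices to construct such an estimator from a fixed number of independent samples of size $n$. When too few observations are available to form these samples, the estimator is set to zero.

Put $\epsilon=n^{-4/11}$. Let $\theta$ range over a minimal $\epsilon$-net of $\Theta$. Let $\gamma$ range over a minimal $\epsilon$-net of $\mathcal G$ in the supremum norm on $[-2\epsilon^{-1/2},2\epsilon^{-1/2}]$. On a unit interval, the $\epsilon$-entropy of $\mathcal G$ is at most $C\epsilon^{-1/4}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The resulting class of functions $\gamma(x^\top\beta(\theta))$ therefore has log-cardinality at most $Cn^{3/11}$. Because $E\|X\|^4\le C$, one of its members is within $C\epsilon$ of the regression function in $L^2(P)$.

Let $(\hat\gamma,\vartheta_0)$ be the least-squares choice in this class. For a member at $L^2(P)$-distance $s$ from the regression function, the excess squared loss has mean $s^2$, and its $k$th absolute moment is at most $k!C^ks^2$ for $k\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ every empirical excess loss is within $s^2/2+C(n^{3/11}+t)/n$ of its mean. Hence the fitted function has expected squared error at most $Cn^{-8/11}$. Part 1 of Assumption 3 gives $nE\|\vartheta_0-\theta_0\|^2\le Cn^{3/11}$.

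For $j=0,\dots,48$, let $\vartheta_{j+1}$ be the projection onto $\Theta$ of $T_n(\vartheta_j)$, computed on a fresh sample. Put $\omega_j=\sqrt n\|\vartheta_j-\theta_0\|$. Let $G_j$ be the event that $\omega_i^2\le n^{7/25}$ for all $i<j$, and put $A_j=E[\omega_j^21_{G_j}]$.

On $G_{j+1}$ we have $\|\vartheta_j-\theta_0\|\le n^{-1/3}$ and, since $r\ge2/7$, also $\omega_j^2n^{-r}\le n^{-1/175}$. Lemma 5 gives
$$A_{j+1}\le C+Cn^{-1/175}A_j.$$
Thus $A_j\le Cn^{3/11}$ for every $j$, and $A_{49}\le C$. By Markov's inequality, $P(G_{49}^c)\le Cn^{3/11-7/25}=Cn^{-2/275}$. Since $\omega_{49}\le2\sqrt n$, it follows that $P(\omega_{49}>t)\le Ct^{-4/275}$ for all $t\ge1$.

Take the coordinatewise median of $2k-1$ independent copies of $\vartheta_{49}$ and project it onto $\Theta$. Its error exceeds $t/\sqrt n$ with probability at most $C_kt^{-4k/275}$. Any fixed $k$ with $4k/275>18$ gives the result. ∎

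### A.2 Proof of Theorem 1

We use the van Trees inequality in the following form (Gill and Levit, 1995). For each $\tau>0$ there is a prior on $[-\tau,\tau]$ with this property: in any regular model whose Fisher information is at most $\mathcal I$ on that interval, every estimator has Bayes mean squared error at least $1/(\mathcal I+10/\tau^2)$.

Consider the laws (5)–(7), and put
$$\tau=\frac1{4K}\min_{K<k\le2K}\delta_k,\qquad S=\sum_{K<k\le2K}\pi_kk^2.$$
Suppose that
$$n\pi_k\delta_k^2\le1\quad(K<k\le2K),\qquad n\tau^2S\to\infty.\tag{15}$$
Restrict attention to $\|\theta_0\|\le\tau$. By Lemma 2, all these laws belong to $\mathcal P_p$.

If $\kappa=k\in(K,2K]$, then $|\theta_0^\top V|\le\delta_k/4$. Hence $|U_{\theta_0}-k|\le2\delta_k\le1/4$, and the regression function is $\alpha s_k(U_{\theta_0}-k)$. For every other value of $\kappa$, the index lies outside $(K+1/2,2K+1/2)$. The regression function is then $g_0(U_{\theta_0})$, which vanishes unless $\kappa=0$.

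*The efficient information.* On $\{|U_{\theta_0}|\le2\}$, the vector $V$ is centred and independent of the index. This region contributes $j_0I$ to $J_0$, where $j_0\asymp1$ does not depend on $\theta_0$ or $s$. It contributes the same matrix to the Fisher information for $\theta_0$ when the link is known.

For $K<k\le2K$, the event $|U_{\theta_0}-k|\le\delta_k/2$ involves only the flat part of $\varphi$. It has probability $\pi_k\varphi(0)$, and on it the law of $V$ given the index is that of $kR$. Therefore
$$J_0\succeq(j_0+c_1\alpha^2S)I,\tag{16}$$
where $c_1>0$ does not depend on $\alpha$.

*The available information.* Let the signs $s_k$ be independent and uniform, and consider the resulting mixture as a model for $\theta_0$. The covariates are ancillary. Given them, the responses with different labels are independent, so their informations add.

Let $N_k$ be the number of observations with label $k\in(K,2K]$. For any one coordinate of $\theta_0$, Lemma 1 applies with $\|\mu\|^2\le4\alpha^2\delta_k^2N_k$ and $\|\dot\mu\|^2\le\alpha^2k^2N_k$. Since $N_k$ is binomial and $n\pi_k\delta_k^2\le1$, this label contributes at most
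$$8\alpha^4k^2\delta_k^2\,E\big[N_k^2e^{8\delta_k^2N_k}\big]\le C\alpha^4k^2\delta_k^2(n\pi_k+n^2\pi_k^2)\le C\alpha^4n\pi_kk^2.$$
The information for each coordinate is thus at most $n(j_0+C\alpha^4S)$.

Give the coordinates of $\theta_0$ independent van Trees priors on $[-\tau/\sqrt d,\tau/\sqrt d]$, and apply the inequality to each coordinate given the others. Together with (16), this gives, for every estimator $T$,
$$\sup_{s,\ \|\theta_0\|\le\tau}nE\|T-\theta_0\|_0^2\ge d\,\frac{j_0+c_1\alpha^2S}{j_0+C\alpha^4S+10d/(n\tau^2)}.\tag{17}$$
Fix $\alpha$ so that $C\alpha^2\le c_1/4$. By (15), the right side is at least $d+cS$ for large $n$.

It remains to choose the design. Take $\delta_k=\pi_k^{1/5}$ whenever $\pi_k>0$. For part 1, let
$$K=\lceil n^{5/(7(p+1))}\rceil,\qquad\pi_k=k^{-p-1}1\{K<k\le2K\}.$$
For part 2, let $\pi_k=k^{-p-1}(\log k)^{-2}$ for all $k\ge10$, and let $K$ be the smallest index with $\pi_K\le n^{-5/7}$. In that case $K\asymp(n^{5/7}/\log^2n)^{1/(p+1)}$.

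Both designs satisfy (5), because $p\ge4$. In both, $\pi_k\le n^{-5/7}$ and $\pi_k\asymp n^{-5/7}$ for $K<k\le2K$. Hence
$$S\asymp K^3n^{-5/7},\qquad\tau\asymp n^{-1/7}/K,\qquad n\tau^2S\asymp K\to\infty,$$
and (15) holds. Finally, $S\asymp n^{-r}$ in part 1 and $S\asymp n^{-r}(\log n)^{-6/(p+1)}$ in part 2. ∎

### A.3 Proof of Theorem 2

Put $e_k=\hat\theta_{(k)}-\theta_0$, and let $\bar e_k$ be its conditional mean given the earlier blocks. For $k\ge2$, those blocks contain of order $n_k$ observations. Apply Lemma 5 conditionally on them, and then Lemma 6, to obtain
$$n_kE\|e_k\|_0^2\le d+Cn_k^{-r},\qquad E\|\bar e_k\|^2\le Cn_k^{-1-2r}.$$
The same bounds hold for $k=1$, since $n_1$ is bounded. For $j<k$,
$$|E[e_j^\top J_0e_k]|=|E[e_j^\top J_0\bar e_k]|\le Cn_j^{-1/2}n_k^{-1/2-r}.$$
The block sizes grow geometrically, so
$$n^2E\|\hat\theta_n-\theta_0\|_0^2\le\sum_kn_k(d+Cn_k^{-r})+C\sum_{j<k}n_j^{1/2}n_k^{1/2-r}\le dn+Cn^{1-r}.$$
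Dividing by $n$ completes the proof. ∎

### A.4 Proof of Theorem 3 and Corollary 2

Use the laws (5)–(7) with
$$K=\lceil C_2n^{\zeta/(p+1)}\rceil,\qquad\pi_k=k^{-p-1}1\{K<k\le2K\},\qquad\delta_k=\tfrac18,\qquad\alpha=1.$$
The formula for the density in Lemma 2 gives $f_\theta(u)\le CK^{-p-1}$ for all $u>9/2$ and $\theta\in\Theta$. If the constant $C_2$ is large, every observation with $\kappa\ne0$ is therefore trimmed.

The covariates, together with the responses for which $\kappa=0$, have Fisher information $nj_0I$. The bound (16) still holds, since its proof did not use (15). For an estimator that ignores trimmed responses, (17) thus holds without the term $C\alpha^4S$. Here $S\asymp K^{2-p}\asymp n^{-\zeta q}$ and $n\tau^2S\asymp nK^{-p}\to\infty$. This proves Theorem 3.

For Corollary 2, let the kernel vanish outside $[-B,B]$. For large $n$ and every $\theta\in\Theta$, observations with $\kappa=0$ and observations with $\kappa\ne0$ do not enter each other's kernel sums. The sets
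$$\{\kappa\ne0,\ |U_\theta-u|\le Bh\},\qquad\theta\in\Theta,\ u\in\mathbb R,$$
form a Vapnik–Chervonenkis class whose dimension is bounded in terms of $d$. Each has probability at most $ChK^{-p-1}$. By the Vapnik–Chervonenkis inequality, with probability $1-O(n^{-2})$ all their empirical frequencies are within $C\sqrt{\log n/n}$ of their probabilities. This error is $o(hn^{-\zeta})$, because $1/3+\zeta<1/2$.

On that event, which depends only on the covariates, and for $C_2$ large, every observation with $\kappa\ne0$ has estimated density at most $n^{-\zeta}$ for every $\theta\in\Theta$. The function (2) then does not involve the responses of those observations. Setting $T$ equal to zero off the event changes its excess risk by $O(1/n)$ and yields an estimator to which the preceding argument applies. Finally, $\zeta q<(2/15)(4/7)=8/105$ when $p=6$. ∎
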